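# A short proof of an H(n) approximation for the general Soft-Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single-source Soft-Capacitated Facility Location Problem with $n$ customers, $m$ locations and arbitrary non-negative demands and costs. No triangle inequality is assumed. Alfandari approximated this problem within ratio $(1+\epsilon)H(n)$ in time $O(mn^4/\epsilon)$, where $H(n)$ is the $n$-th harmonic number, by running a knapsack-type approximation scheme at each step of a greedy heuristic. We show that this scheme can be replaced by sorting, provided that the last ten or fewer customers are served by enumeration. The proof needs no cost scaling and no dynamic programming, and it gives the stronger ratio $H(n)$ in $O(mn^3)$ arithmetic operations.

**Key-words**: facility location, soft capacities, set covering, greedy heuristic, filtering.

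## 1 Introduction

In the Soft-Capacitated Facility Location Problem (SCFLP), each of $n$ customers must be supplied from exactly one of $m$ locations. Any number of identical production lines may be built at a location, as long as they cover the demand assigned to it. One minimizes the cost of the lines plus the cost of connecting the customers. The metric version has constant-factor approximations, due to Jain and Vazirani [6] and to Mahdian, Ye and Zhang [8], among others. The general version contains Set Covering, so no ratio $(1-\delta)\ln n$ with fixed $\delta>0$ is achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ [4].

Write $H(n)=\sum_{t=1}^n 1/t$. Hochbaum [5] obtained ratio $H(n)$ for the uncapacitated problem from the greedy Set Covering heuristic analysed by Chvátal [2]. Absorbing the cost of capacity into the connection costs, as in [6], then gives $2H(n)$ for SCFLP. The same device, combined with Young's sharper bound for the uncapacitated problem [9], leads to $H(n)+1$. This is at most $(1+\epsilon)H(n)$ only when $H(n)\ge 1/\epsilon$. Alfandari [1] reached $(1+\epsilon)H(n)$ for all $n$, in time $O(mn^4/\epsilon)$, and we know of no other proof of this result. His argument approximates the greedy subproblem within $1+\epsilon$ by a preliminary 2-approximation, a scaling and rounding of the costs, and a dynamic program with three indices. It then adapts Chvátal's analysis to inexact choices.

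We prove that SCFLP is approximable within ratio $H(n)$ in time $O(mn^3)$, which implies the guarantee of [1]. Our algorithm differs from his: it does not approximate the subproblem within $1+\epsilon$, and has no need to. The subproblem is hard because demands and connection costs compete. Once a threshold is imposed on connection costs, we simply take the smallest demands first. Over the whole run, this simplification adds at most 1 to the ratio. Stopping the greedy process when at most ten customers remain, and serving these optimally, recovers the loss.

Several ideas are borrowed. The covering reformulation is that of [5] and [1], and charging each customer a price goes back to [2]. Discarding connections above a threshold is the filtering idea of Lin and Vitter [7]. Interrupting the greedy heuristic and finishing exactly was used for Set Covering by Cygan, Kowalik, Pilipczuk and Wykurz [3, Section 4.1]. Our contribution is to combine these through inequality (4) below and its summation. The proof relies on no cited result.

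Section 2 states the problem and its reformulation. Section 3 analyses the greedy heuristic under one condition on its choices. Section 4 meets this condition by sorting, and Section 5 derives the theorem.

## 2 Problem statement and reformulation

Let $I=\{1,\dots,n\}$ be the customers and $J=\{1,\dots,m\}$ the locations. Customer $i$ has demand $d_i\ge0$ and is connected to location $j$ at cost $c_{ij}\ge0$. A line at $j$ has cost $f_j\ge0$ and capacity $K_j>0$. The problem is:

$$\text{Minimize}\quad \sum_{j\in J}f_jy_j+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\tag{1}$$

$$\text{s.t.}\quad \sum_{j\in J}x_{ij}=1\quad (i\in I),\qquad \sum_{i\in I}d_ix_{ij}\le K_jy_j\quad (j\in J),\qquad x_{ij}\in\{0,1\},\ y_j\in\mathbf N.\tag{2}$$

Running times count arithmetic operations, including comparisons and ceilings, at unit cost.

For the analysis, fix an optimal solution $(x^*,y^*)$. Let $I_j$ be the set of customers that it assigns to $j$, and set $c_i^*=c_{ij}$ for $i\in I_j$. Its cost is $\mathrm{OPT}=F+C$, where

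$$F=\sum_{j\in J}f_jy_j^*,\qquad C=\sum_{i\in I}c_i^*.$$

We write $d(L)=\sum_{i\in L}d_i$ for $L\subseteq I$.

**Definition 1.** A *star* is a pair $(j,L)$ with $j\in J$ and $\emptyset\ne L\subseteq I$. Its *cost* is

$$w_j(L)=f_j\left\lceil d(L)/K_j\right\rceil+\sum_{i\in L}c_{ij},\tag{3}$$

and its *price* is $w_j(L)/|L|$.

**Proposition 1.** *(i) Any partition of $I$ into stars yields a feasible solution whose cost is the total cost of the stars. (ii) Any $U\subseteq I$ has a partition into stars of total cost at most $\mathrm{OPT}$.*

**Proof.** (i) For each star $(j,L)$, assign $L$ to $j$ and add $\lceil d(L)/K_j\rceil$ lines there. (ii) Take the stars $(j,U\cap I_j)$ with $U\cap I_j\neq\emptyset$. By (2), $\lceil d(U\cap I_j)/K_j\rceil\le y_j^*$, so together they cost at most $F+C$. □

## 3 Greedy heuristic and worst-case analysis

In Algorithm 1, $U$ is the set of customers not yet served. The *subproblem* is the choice of the next star, which is left to Section 4.

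> **Algorithm 1** /Greedy heuristic for SCFLP/
>
> *Begin*
>
> $U\leftarrow I$
>
> *While* $|U|\ge 11$ *do*: select the star $(j,L)$ returned by Algorithm 2 on $U$, and set $U\leftarrow U\setminus L$
>
> Try all partitions of $U$, placing each block at its cheapest location, and select the stars of the cheapest partition
>
> Output the solution given by all selected stars
>
> *End*

Call a star $(j,L)$ with $L\subseteq U$ *good for $U$* if, for every $\tau\ge0$ such that $V=\{i\in U:c_i^*\le\tau\}$ is non-empty,

$$\frac{w_j(L)}{|L|}\le\tau+\frac{F}{|V|}.\tag{4}$$

**Proposition 2.** *If each star selected in the loop is good for the current set $U$, then Algorithm 1 outputs a feasible solution of cost at most $H(n)\,\mathrm{OPT}$.*

**Proof.** By Proposition 1, the output is feasible and the final enumeration contributes at most $\mathrm{OPT}$ to its cost. This settles the case $n\le10$. For $n\ge11$, set

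$$h=1+\sum_{t=1}^n\frac1{\max(t,11)}=2+H(n)-H(11)\ge2,\tag{5}$$

and let $\gamma_1\ge\dots\ge\gamma_n$ be the values $c_i^*$ in sorted order.

Charge each customer served in the loop the price of its star, so that the charges add up to the cost of the loop. Give these customers the numbers $n,n-1,\dots$ in order of service, in any order within a star.

Consider the iteration that serves customer number $t$. At its start, $|U|\ge\max(t,11)$. Take $\tau=\gamma_{\lceil t/h\rceil}$. At most $\lceil t/h\rceil-1<|U|/h$ customers have $c_i^*>\tau$, so $|V|>(1-1/h)|U|>0$. By (4), this customer is charged at most

$$\gamma_{\lceil t/h\rceil}+\frac{h}{h-1}\cdot\frac{F}{\max(t,11)}.\tag{6}$$

Sum the non-negative bounds (6) over all $t=1,\dots,n$. By (5), the second terms add up to $hF$. For the first terms, the function $s\mapsto\gamma_{\lceil s/h\rceil}$ is non-increasing on $(0,hn]$ and equals $\gamma_k$ on $((k-1)h,kh]$. Hence

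$$\sum_{t=1}^n\gamma_{\lceil t/h\rceil}\le\int_0^{hn}\gamma_{\lceil s/h\rceil}\,ds=hC.$$

The loop therefore costs at most $h(F+C)=h\,\mathrm{OPT}$. Since $H(11)=83711/27720>3$, the whole solution costs at most

$$(h+1)\,\mathrm{OPT}=\big(H(n)+3-H(11)\big)\,\mathrm{OPT}\le H(n)\,\mathrm{OPT}.\qquad\square$$

## 4 A sorting rule for the subproblem

Inequality (4) refers to the unknown optimal solution, but it can be met by trying every threshold.

> **Algorithm 2** /Sorting rule for the subproblem/
>
> *Begin*
>
> Sort $U$ by non-decreasing demand
>
> *For* $j\in J$ and $\theta\in\{c_{ij}:i\in U\}$ *do*: list $\{i\in U:c_{ij}\le\theta\}$ in this order, and compute the price of $(j,L)$ for every non-empty prefix $L$ of the list
>
> Output a star of least price among those examined
>
> *End*

**Proposition 3.** *For non-empty $U$, Algorithm 2 returns a star that is good for $U$, in time $O(m|U|^2)$.*

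**Proof.** Let $\tau$ and $V\neq\emptyset$ be as in (4), and set $V_j=V\cap I_j$. Since $\sum_j|V_j|=|V|$ and $\sum_jf_jy_j^*=F$, some $j$ with $V_j\ne\emptyset$ satisfies

$$\frac{f_jy_j^*}{|V_j|}\le\frac F{|V|}.$$

The set $\{i\in U:c_{ij}\le\tau\}$ contains $V_j$. It is one of the lists of Algorithm 2, obtained when $\theta$ is the largest of its values $c_{ij}$. Let $L$ be the prefix of this list of length $|V_j|$. As the list is sorted by demand, $d(L)\le d(V_j)\le K_jy_j^*$. Therefore

$$\frac{w_j(L)}{|L|}\le\frac{\tau|L|+f_jy_j^*}{|L|}\le\tau+\frac F{|V|},$$

and the price of the returned star is no larger.

After sorting, each of the at most $m|U|$ pairs $(j,\theta)$ takes one scan of $U$, with running totals of demand and connection cost. This gives the time bound. □

## 5 Conclusion

The three propositions combine into the announced result.

**Theorem 1.** *For arbitrary non-negative demands and costs and positive capacities, Algorithm 1 with Algorithm 2 approximates SCFLP within ratio $H(n)$ in time $O(mn^3)$. In particular, for every $0<\epsilon\le1$, SCFLP is approximable within ratio $(1+\epsilon)H(n)$ in time $O(mn^4/\epsilon)$.*

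**Proof.** The ratio follows from Propositions 2 and 3. The loop runs at most $n$ times, each in time $O(mn^2)$. The final step involves at most ten customers, hence a bounded number of blocks and partitions, and takes time $O(m)$. □

The number 11 appears because it is the least $r$ with $H(r)\ge3$. With any fixed cut-off $r\ge1$ in its place, the same computation gives ratio $H(n)+3-H(r)$ for $n\ge r$. For $r=1$ nothing is left to enumerate, so the purely greedy heuristic has ratio at most $h=H(n)+1$. We leave open whether some equally simple greedy rule attains $H(n)$ without a final enumeration.
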